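# TAME: The Exact Forget–Retain Trade-off in LLM Unlearning under Teacher-Forced Reverse KL

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained unlearning methods for large language models (LLMs), such as CLEAR, protect retained behavior by bounding a reverse next-token Kullback–Leibler (KL) divergence on fixed contexts. This quantity is not the KL divergence between generated responses in either direction, so the usual chain rule explains neither what the constraint guarantees nor what forgetting costs. We answer both questions exactly when the contexts follow the base model. First, every forget–retain Pareto front lies between two explicit curves, and both are sharp. The upper curve is achieved on every base model by a new construction, tangent-anchored martingale editing (TAME). Second, a total budget δ < 1 lets a behavior of vanishing base probability rise to probability exp(li(1−δ)) and no further, where li is the logarithmic integral. For small δ this is asymptotic to e^γ δ, with γ Euler's constant. For base probability p, the transition to this value occurs at response length log\*(1/p). Third, we find the exact worst-case cost of complete erasure at every length H. It equals p(log H + log log H + o(1)).

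## 1 Introduction

LLM unlearning should make some outputs unlikely and leave other behavior intact. CLEAR (Anonymous, n.d.) treats these goals as a constrained multi-objective problem, with a hard tolerance on each loss. Its two retention losses have the form

$$\mathbb E_{x\sim D}\,\mathrm{KL}\big(p_\theta(\cdot\mid x)\,\|\,p_{\theta_0}(\cdot\mid x)\big),$$

where $p_\theta$ and $p_{\theta_0}$ are the next-token distributions of the edited and base models. Its theory concerns the optimization of these losses. A user, however, sees whole generated responses.

The passage from tokens to responses is delicate for this loss. Reverse token KLs add up to a sequence KL when the prefixes come from the *edited* model. Here the prefixes are fixed, or *teacher-forced*. The edited model can therefore move toward prefixes that the loss rarely inspects, and behave differently there at little cost. This leads to our question:

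> **Q:** *Under a teacher-forced reverse-KL constraint, what is guaranteed about generated text, and how large must the tolerance be for forgetting to be possible?*

There are two technical challenges.

(1) **How can the guarantee be sharp without a chain rule?** A small loss is compatible with an arbitrarily large sequence-level reverse KL. The Hellinger distance gives a bound, but not the correct one.

(2) **How can one edit rule work for every base model?** The forget set may reveal itself gradually or in a few abrupt tokens. Its probability is not a convex function of the next-token distributions.

Our contributions are as follows.

- **The exact range of Pareto fronts.** We determine the smallest and largest possible cost of lowering a forget probability from $p$ to $q$ (Theorem 1). TAME meets the worst-case bound at every length and vocabulary size.
- **The exact retention guarantee.** We determine how far the probability of any behavior can move under a given tolerance (Corollary 1).
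- **Sharp dependence on length.** We find the worst-case cost of complete erasure at each length (Theorem 2). We also show that each additional token inserts one more logarithm into the guarantee for rare behaviors (Theorem 3).

| Approach | Rare-behavior bound† | Sharp | Bounds the cost of forgetting from above |
|---|---|---|---|
| Telescoping and Pinsker (cf. Ross and Bagnell, 2010) | $\sqrt{H\delta/2}$ | ✗ | ✗ |
| Hellinger chain rule (Foster et al., 2024) | $7\delta$ | ✗ | ✗ |
| Hellinger chain rule (Jayram, 2009) | $3.47\delta$ | ✗ | ✗ |
| **This work** | $e^\gamma\delta\approx1.78\delta$ | ✓ | ✓ |

Table 1: Consequences of a total budget $\delta$ on $H$ tokens. †: Leading term, for small $\delta$, of the bound on a behavior whose base probability tends to zero.

## 2 Related Work

**1) LLM Unlearning.** Gradient ascent (Jang et al., 2023) and negative preference optimization (Zhang et al., 2024) lower the likelihood of forget data. CLEAR, Chen et al. (2026), and Toufikuzzaman et al. (2026) impose explicit constraints and design optimizers for them. We study which distributions of responses the constraint permits.

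**2) Token-Level and Sequence-Level Divergences.** In distillation, the source of the prefixes and the direction of the divergence can be chosen separately (Agarwal et al., 2024). Zhao et al. (2026) and Zucchet and Linderman (2026) point out that the chain rule ties these choices together. Li et al. (2025) bound sequence-level shift using the forward KL, for which the chain rule is available.

The closest length-independent results for our loss are the Hellinger chain rules of Jayram (2009) and Foster et al. (2024). They bound the squared Hellinger distance between sequences by $C$ times the sum of expected conditional squared distances, with $C\approx3.46$ and $C=7$. Since KL dominates squared Hellinger distance, they apply here. No choice of $C\ge1$ makes this route sharp: for small changes in the probability of a fixed event, it loses a factor $2C$ in the budget.

**3) Sharp Martingale Inequalities.** Our proofs use potential functions in the manner of Burkholder (1984). Taking a tangent line at a running maximum is an idea of Azéma and Yor (1979). Our extremal examples drift and then jump once, like the martingales of Dubins and Gilat (1978). Reweighting tokens using the conditional probability of a future event is familiar from controlled generation (Yang and Klein, 2021). To our knowledge, the curves, the anchor rule in TAME, and the finite-length laws are new.

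## 3 LLM Unlearning Preliminary

**1) Models and Retention Loss.** Fix a prompt. A response is a string $y$ of $H$ tokens from a finite vocabulary. The base model $P$ has positive next-token probabilities. The edited model $Q$ specifies an arbitrary next-token distribution at every prefix. We allow zeros in $Q$, as limits of softmax outputs.

We take the retain contexts to be the prefixes of retain text, and first assume that this text has law $P$. Proposition 1 treats other laws. The total retention loss is

$$R(Q)=\sum_{t=1}^H\mathbb E_{y\sim P}\,\mathrm{KL}\big(Q(\cdot\mid y_{<t})\,\|\,P(\cdot\mid y_{<t})\big).\tag{1}$$

A tolerance $\delta_{\rm rt}$ on the per-token average is a total budget $\delta=H\delta_{\rm rt}$. Logarithms are natural.

**2) Under- and Over-Forgetting.** A *behavior* is a set $E$ of responses. For a forget set we want $Q(E)$ small. When $E$ is a single answer, $\log Q(E)$ is CLEAR's forget loss on that example. For an unwanted side effect, such as refusing a benign question, we want the constraint to keep $Q(E)$ near $P(E)$.

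## 4 Methodology

### 4.1 The Trade-off Curve

For $p,q\in(0,1)$, let $s\in\mathbb R$ solve the first equation below, and define $\Psi$ by the second:

$$\int_p^1\frac{e^{-su}}u\,du=\log\frac1q,\qquad \Psi(p,q)=(1-e^{-ps})-p(1-e^{-s}).\tag{2}$$

The integral decreases strictly from $\infty$ to $0$ as $s$ increases, and equals $\log(1/p)$ at $s=0$. Thus $s$ is unique and has the sign of $q-p$.

### 4.2 The Proposed TAME Algorithm

Let $P(E)=p$, and let $q\in(0,p)$ be the target. Put $a=-s>0$ and

$$x(z)=\exp\Big(\int_z^1\frac{e^{au}-1}{u}\,du\Big),\qquad z\in[0,1].\tag{3}$$

This function is decreasing and convex, with $x(p)=p/q$ and $x(1)=1$. Write $f_m(z)=f(m)+f'(m)(z-m)$ for the tangent of a function $f$ at $m$, and $\vee$ for the maximum.

TAME tracks $z=P(E\mid\text{prefix})$ and an *anchor* $m\ge z$. It gives the prefix the weight $x_m(z)$. At each step it moves the anchor just enough to make the weight a martingale under $P$.

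> **Algorithm 1** The TAME algorithm.
>
> **Input:** Base model $P$, forget set $E$, target $q$. Initialize $z=m=p$.
>
> **for** $t=1,\dots,H$ **do**
> 1. Set $\ell=x_m(z)$. For each token $v$, set $Z(v)=P(E\mid y_{<t},v)$.
> 2. Find the smallest $n\in[m,1]$ with $\sum_vP(v\mid y_{<t})\,x_{n\vee Z(v)}(Z(v))=\ell$.
> 3. Sample $y_t$ from $Q(v\mid y_{<t})=P(v\mid y_{<t})\,x_{n\vee Z(v)}(Z(v))/\ell$.
> 4. Update $z\leftarrow Z(y_t)$, then $m\leftarrow n\vee z$.
>
> **end for**

If $E$ is an explicit list of answers, the values $Z(v)$ can be computed on its prefix tree. Outside that tree, TAME leaves the next-token distributions unchanged.

## 5 Theoretical Analysis

This section states our results. All proofs are in Appendix A.

### 5.1 Preliminaries

**Definition 1** (Forget–Retain Front). The Pareto front of $(P,E)$ is described by $V_{P,E}(q)=\min\{R(Q):Q(E)\le q\}$.

When $P(E)<1$, the minimum exists by compactness.

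**Definition 2** (Retention Guarantee). Let $G_H(p,\delta)$ be the supremum of $Q(E)$ over all vocabularies and all length-$H$ instances with $P(E)\le p$ and $R(Q)\le\delta$. Let $G=\sup_HG_H$.

### 5.2 The Exact Trade-off

**Theorem 1** (Range of Pareto Fronts). *Let $0<q<p<1$. For every length, base model $P$, and set $E$ with $P(E)=p$,*

$$\Psi(1-p,1-q)\ \le\ V_{P,E}(q)\ \le\ \Psi(p,q).\tag{4}$$

*TAME produces a model of full support with $R(Q)\le\Psi(p,q)$ and $Q(y)=(q/p)P(y)$ for every $y\in E$.*

*Both bounds are approached as $H\to\infty$ by base models with i.i.d. binary tokens. For the upper bound, $E$ is a single string. For the lower bound, $E$ is the complement of a single string.*

The lower bound also says how far a model that satisfies the constraint can move.

**Corollary 1** (Retention Guarantee). *Let $p\in(0,1)$. If $0<\delta<1-p$, then $G(p,\delta)$ is the unique $q>p$ with $\Psi(p,q)=\delta$. If $\delta\ge1-p$, then $G(p,\delta)=1$. For $0<\delta<1$,*

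$$\lim_{p\to0}G(p,\delta)=\exp\big(\mathrm{li}(1-\delta)\big),\qquad \mathrm{li}(w)=\int_0^w\frac{du}{\log u}.\tag{5}$$

*As $\delta\to0$, this limit is asymptotic to $e^\gamma\delta$.*

We note three consequences.

- **A single long string is the hardest thing to forget.** Put $A=\log(1/q)$. For fixed $p$ and $A\to\infty$, Eq. (2) gives $A\sim e^a/a$, so $\Psi(p,q)\sim pA\log A$. The optimal cost under forward KL is asymptotic to $pA$. Under sequence-level reverse KL it never exceeds $-\log(1-p)$.
- **Teacher forcing removes the protection that reverse KL gives to rare events.** A bound on the sequence-level reverse KL forces $Q(E)\to0$ as $P(E)\to0$. Eq. (5) is positive, and for small $\delta$ it is $e^\gamma$ times the forward-KL guarantee $1-e^{-\delta}$.
- **Decreases and random prompts are covered.** Passing to complements gives $Q(E)\ge1-G(1-P(E),\delta)$. A random prompt can be treated as an extra first token on which the models agree.

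### 5.3 Finite-Length Results

The upper curve in Eq. (4) diverges as $q\to0$, yet complete erasure has finite cost at each length. Define $T(v)=v/(1-e^{-v})$ with $T(0)=1$, and let $T^j$ denote its $j$-th iterate.

**Theorem 2** (Complete Erasure). *Let $p\in(0,1)$ and $H\ge1$. The equation $v=p\,T^H(v)$ has a unique positive solution $v_H(p)$. Every length-$H$ instance with $P(E)=p$ satisfies*

$$p\le V_{P,E}(0)\le v_H(p).$$

*The upper bound is attained for every $H$ and $p$, with $E$ a single string. The lower bound is approached as $H\to\infty$. Uniformly for $p$ bounded away from $1$,*

$$v_H(p)=p\,\big(\log H+\log\log H+o(1)\big).$$

We next find the length at which the rare-event behavior in Eq. (5) appears. Put $N_0=1/p$ and $N_{j+1}=\log N_j$, and let $\log^*(1/p)=\min\{j:N_j\le1\}$.

**Theorem 3** (Length Threshold). *Fix $\delta\in(0,1)$. Let $p\to0$, with $H=H(p)\ge1$.*

*(a) If $\log^*(1/p)-H\to\infty$, then $G_H(p,\delta)=(1+o(1))\,\delta/N_H$.*

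*(b) If $H-\log^*(1/p)\to\infty$, then $G_H(p,\delta)\to\exp(\mathrm{li}(1-\delta))$.*

The guarantee is therefore asymptotic to $\delta/\log(1/p)$ for one token, $\delta/\log\log(1/p)$ for two, and $\delta/\log\log\log(1/p)$ for three.

Finally, suppose the retain text has some other law $D$. Let $R_D$ be Eq. (1) with prefixes drawn from $D$, and let TV denote total variation distance.

**Proposition 1** (Other Retain Distributions). *For every $C>1$ and every behavior $E$,*

$$Q(E)\le G\Big(P(E)+\tfrac{C}{C-1}\mathrm{TV}(D,P),\ C\,R_D(Q)\Big).$$

## 6 Numerical Illustration

The numbers in this section are evaluations of the formulas above.

**1) Cost of Forgetting.** Take $p=1/2$. Reaching $q\approx0.237$ costs between $0.118$ and $0.210$, depending on the instance. Reaching $q\approx0.047$ costs between $0.37$ and $1.48$. For one-token responses, the two costs are $0.146$ and $0.50$.

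**2) Rare Behaviors.** Table 2 compares the guarantees.

| Total budget $\delta$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| Loss (1), bound from Jayram (2009) | 0.034 | 0.316 | 0.982 | 1 |
| Loss (1), exact value | 0.018 | 0.169 | 0.685 | 1 |
| Forward KL, exact value | 0.010 | 0.095 | 0.393 | 0.632 |

Table 2: Largest permitted probability of a behavior whose base probability tends to zero.

## 7 Conclusion

We determined what a teacher-forced reverse-KL constraint implies about generated text. One parametric curve gives both the sharp retention guarantee and the worst-case cost of forgetting, and TAME meets the latter on every instance. At finite length, complete erasure can cost about $p\log H$, and the protection of rare events ends at about $\log^*(1/p)$ tokens.

## Limitations

The lower bounds on cost and the upper bounds on $Q(E)$ hold for every architecture. The constructions allow arbitrary next-token distributions, so a given network need not realize them. We do not claim that CLEAR's training reaches the extremal examples. TAME needs conditional probabilities of the forget set, which may be hard to compute when that set is defined semantically. It controls generation from the given prompt and does not address prefilling or relearning attacks. Proposition 1 is not claimed to be sharp.

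## References

R. Agarwal et al. 2024. On-policy distillation of language models: Learning from self-generated mistakes. *ICLR*.

Anonymous. n.d. CLEAR: Multi-objective LLM unlearning with provable performance guarantees. ACL submission.

J. Azéma and M. Yor. 1979. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*.

D. L. Burkholder. 1984. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12.

J. Chen et al. 2026. How hard can it be? Hardness-aware multi-objective unlearning. arXiv:2606.02119.

L. E. Dubins and D. Gilat. 1978. On the distribution of maxima of martingales. *Proceedings of the AMS*, 68.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. 2024. Online estimation via offline estimation: An information-theoretic framework. *NeurIPS*.

J. Jang et al. 2023. Knowledge unlearning for mitigating privacy risks in language models. *ACL*.

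T. S. Jayram. 2009. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.

Y. Li et al. 2025. Trust region masking for long-horizon LLM reinforcement learning. arXiv:2512.23075.

S. Ross and J. A. Bagnell. 2010. Efficient reductions for imitation learning. *AISTATS*.

M. Toufikuzzaman, A. Mousavi, and D. Lee. 2026. BLADE: Bilevel low-rank augmented-Lagrangian erasure for LLM unlearning. arXiv:2608.22557.

K. Yang and D. Klein. 2021. FUDGE: Controlled text generation with future discriminators. *NAACL*.

R. Zhang, L. Lin, Y. Bai, and S. Mei. 2024. Negative preference optimization: From catastrophic collapse to effective unlearning. arXiv:2404.05868.

A. Zhao et al. 2026. Decoupling KL and trajectories: A unified perspective for SFT, DAgger, offline RL, and OPD in LLM distillation. arXiv:2605.16826.

N. Zucchet and S. W. Linderman. 2026. Divergence controls entropy in distillation. arXiv:2610.03529.

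# Appendix

## A Additional Theoretical Details

Expectations are under $P$. Let $\varphi(r)=r\log r-r+1$, with $\varphi(0)=1$, and put

$$r_t=\frac{Q(y_t\mid y_{<t})}{P(y_t\mid y_{<t})},\qquad L_t=r_1\cdots r_t,\qquad L_0=1.$$

Then $\mathbb E[r_t\mid y_{<t}]=1$, $R(Q)=\sum_t\mathbb E\varphi(r_t)$, and $Q(E)=\mathbb E[L_H\mathbf 1_E]$. For $w>0$, $r\ge0$, and $\theta\in\mathbb R$,

$$\varphi(wr)=\varphi(w)+\varphi'(w)\,w(r-1)+w\varphi(r),\tag{6}$$

$$\varphi(r)\ge\theta r-(e^\theta-1).\tag{7}$$

Eq. (6) follows by expansion. Eq. (7) is the tangent inequality at $r=e^\theta$.

### A.1 Two Lemmas on Raising a Probability

**Lemma 1.** *Let $0<p<q<1$. If $P(E)\le p$ and $Q(E)\ge q$, then $R(Q)\ge\Psi(p,q)$.*

*Proof.* We construct a potential, bound its growth, and evaluate it at the last token.

**Step 𝔄 (Potential).** Let $s>0$ be given by Eq. (2). Put $b=q/p$ and $\psi(u)=u-1+e^{-u}$. The map

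$$u\mapsto\exp\int_{ps}^u\frac{1-e^{-v}}v\,dv$$

is an increasing bijection from $[ps,s]$ to $[1,b]$. Let $\sigma(m)$ be its inverse, and put $F(m)=\psi(\sigma(m))$. Since $\sigma'=\sigma/(m(1-e^{-\sigma}))$,

$$F'(m)=\frac{\sigma}{m},\qquad F''(m)=\frac{\sigma}{(e^\sigma-1)m^2}\in\Big(0,\frac1{m^2}\Big].$$

Extend $F$ beyond $b$ by its tangent $F_b$. For $w\ge0$ and $m\ge1$, define

$$B(w,m)=F_m(w)+\varphi(w/m).$$

**Step 𝔅 (Growth).** For $u\ge m$, we have $F''(u)\le1/(um)$ almost everywhere, and $1/(um)$ is the second derivative of $\varphi(u/m)$. Integrating twice from $m$ gives $F(w)\le B(w,m)$ for $w\ge m$. Hence $B(w,w\vee m)\le B(w,m)$ for all $w\ge0$.

Let $M_t=\max_{k\le t}L_k$. The last inequality and Eq. (6) give

$$\begin{aligned}\mathbb E[B(L_t,M_t)\mid y_{<t}]&\le\mathbb E[B(L_t,M_{t-1})\mid y_{<t}]\\&=B(L_{t-1},M_{t-1})+\frac{L_{t-1}}{M_{t-1}}\,\mathbb E[\varphi(r_t)\mid y_{<t}].\end{aligned}$$

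The equality is immediate when $L_{t-1}=0$. Since $L_{t-1}\le M_{t-1}$ and $B(1,1)=\psi(ps)$, summing yields

$$\mathbb EB(L_H,M_H)\le\psi(ps)+R(Q).\tag{8}$$

**Step ℭ (Terminal value).** We claim that $B(w,m)\ge\max\{0,F_b(w)\}$ for $0\le w\le m$.

Suppose $m\le b$. With $r=w/m$,

$$B(w,m)=\varphi(r)+\sigma r-(1-e^{-\sigma})\ge0$$

by Eq. (7). The affine function $F_m-F_b$ is nonnegative at $m$ and has nonpositive slope, because $F$ is convex. Thus $B(w,m)\ge F_m(w)\ge F_b(w)$.

Suppose $m>b$. Then $B(w,m)=F_b(w)+\varphi(w/m)\ge F_b(w)$, and $F_b(w)\ge0$ if $w\ge b$. If $w<b$, then $B(w,m)\ge B(w,b)\ge0$, since $\varphi$ decreases on $[0,1]$. This proves the claim.

Now $F_b(0)=e^{-s}-1<0$ and $F'(b)>0$. Therefore

$$\mathbb EB(L_H,M_H)\ge\mathbb E[F_b(L_H)\mathbf 1_E]\ge F_b(0)\,p+F'(b)\,q=p\psi(s).$$

With Eq. (8), this gives $R(Q)\ge p\psi(s)-\psi(ps)=\Psi(p,q)$. □

For the examples, write $1^k$ for the string of $k$ ones. Let $P^{p,H}$ have i.i.d. binary tokens, each equal to $1$ with probability $e^{-\varepsilon}$, where $\varepsilon=\log(1/p)/H$. With $u_k=pe^{k\varepsilon}$, the prefix $1^k$ has probability $p/u_k$.

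**Lemma 2.** *Fix $0<p<q<1$. For the base model $P^{p,H}$, there is a model $Q$ of full support with $Q(1^H)=q$ and $R(Q)=\Psi(p,q)+O(1/H)$.*

*Proof.* Give the prefix $1^k$ the probability

$$Q(1^k)=\exp\Big(-\int_p^{u_k}\frac{e^{-su}}u\,du\Big),$$

and follow the base model after the first zero. Then $Q(1^H)=q$.

After $1^k$, the token $0$ has base probability $\varepsilon+O(\varepsilon^2)$ and likelihood ratio $e^{-su_k}+O(\varepsilon)$. The token $1$ has ratio $1+O(\varepsilon)$. The token KL is therefore $\varepsilon\varphi(e^{-su_k})+O(\varepsilon^2)$, uniformly in $k$. Weighting by $p/u_k$ gives a Riemann sum in $\log u$:

$$R(Q)=p\int_p^1\frac{\varphi(e^{-su})}{u^2}\,du+O(1/H).$$

The integrand is the derivative of $(e^{-su}-1)/u$, so the main term is $\Psi(p,q)$. □

### A.2 Proof of Theorem 1

*Proof.* Apply Lemmas 1 and 2 to the complement of $E$, with parameters $(1-p,1-q)$. This proves the lower bound and its sharpness. We prove the upper bound and its sharpness in four steps.

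**Step 𝔄 (A change of curvature).** Let $a$ and $x$ be as in Eq. (3), and define

$$W(z)=z(e^a-1)-(e^{az}-1),\qquad g(u)=\frac{e^u-1-u}{u^2}=\int_0^1(1-v)e^{uv}\,dv.$$

Then $W(p)=\Psi(p,q)$ and $W(1)=0$. The integral shows that $g$ is positive and increasing on $\mathbb R$, with $g'\le g$. Differentiation gives

$$x'=-x\,\frac{e^{az}-1}z,\qquad x''=a^2xe^{az}g(az),$$

$$\frac{(x')^2}x=a^2xe^{az}\big(g(az)+g(-az)\big),\qquad W''=-a^2e^{az}.$$

In particular, $x$ is decreasing and strictly convex.

Fix $n\in[p,1]$ and put $c=x(n)$. For a constant $\lambda$, let

$$\Gamma(z)=W(z)+\varphi(x(z)/c)+\lambda x(z).$$

Then

$$\frac{\Gamma''(z)}{x''(z)}=-\frac1{x(z)g(az)}+\frac1c\Big[1+\frac{g(-az)}{g(az)}+\log\frac{x(z)}c\Big]+\lambda.\tag{9}$$

The logarithmic derivative of $x(z)g(az)$ is at most $-(e^{az}-1)/z+a\le0$. So the first term in Eq. (9) is nonincreasing. The bracket is also nonincreasing. Choose $\lambda$ so that Eq. (9) vanishes at $n$. Then $\Gamma$ is convex on $[0,n]$ and concave on $[n,1]$.

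We will also use the following fact. If a smooth $f$ is convex on $[0,n]$, then

$$f_n(z)\le f_m(z)\qquad\text{for }z\le m\le n,\tag{10}$$

because $\partial_mf_m(z)=f''(m)(z-m)$.

**Step 𝔅 (TAME is well defined).** At a prefix with state $z\le m$, the next conditional probability $Z$ has mean $z$. The weight satisfies $\ell=x_m(z)\ge x(m)\ge1$.

The function $n\mapsto\mathbb E\,x_{n\vee Z}(Z)$ is continuous. At $n=m$ it is at least $\mathbb E\,x_m(Z)=\ell$, since $x$ lies above its tangents. At $n=1$ it equals $x_1(z)$, which is at most $\ell$ by Eq. (10). So line 2 of Algorithm 1 has a smallest solution.

Write $m'=n\vee Z$ and $\ell'=x_{m'}(Z)\ge1$. Since $\mathbb E\ell'=\ell$, line 3 defines a positive distribution with likelihood ratio $\ell'/\ell$. The initial weight is $p/q$. Every response in $E$ ends with $z=m=1$ and weight $1$. The ratios telescope, so $Q(y)=(q/p)P(y)$ on $E$.

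**Step ℭ (Cost of TAME).** Define

$$U(z,m)=W_m(z)-\varphi\big(x_m(z)/x(m)\big).$$

We show that, conditionally on each prefix,

$$\mathbb E\,U(Z,m')+\mathbb E\,\varphi(\ell'/\ell)\le U(z,m).\tag{11}$$

Take $c$, $\lambda$, and $\Gamma$ from Step 𝔄 for the anchor $n$ chosen at this prefix. For every next token,

$$U(Z,m')+\varphi(\ell'/c)+\lambda\ell'\le\Gamma_n(Z).$$

Indeed, if $Z\le n$, both sides equal $W_n(Z)+\lambda x_n(Z)$, because $\varphi(1)=\varphi'(1)=0$. If $Z>n$, the left side is $\Gamma(Z)$, and concavity on $[n,1]$ applies. Taking expectations and using Eq. (10),

$$\mathbb E\,U(Z,m')+\mathbb E\,\varphi(\ell'/c)+\lambda\ell\le\Gamma_n(z)\le\Gamma_m(z).\tag{12}$$

We now apply Eq. (6) twice, using $\ell\ge x(m)\ge c$. With $w=\ell/c$ and $r=\ell'/\ell$,

$$\mathbb E\,\varphi(\ell'/c)=\varphi(\ell/c)+\frac\ell c\,\mathbb E\,\varphi(\ell'/\ell)\ge\varphi(\ell/c)+\mathbb E\,\varphi(\ell'/\ell).$$

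With $w=x(m)/c$ and $r=\ell/x(m)$, and since $x'(m)(z-m)=\ell-x(m)$,

$$\begin{aligned}\Gamma_m(z)&=W_m(z)+\lambda\ell+\varphi(\ell/c)-\frac{x(m)}c\,\varphi\big(\ell/x(m)\big)\\&\le U(z,m)+\lambda\ell+\varphi(\ell/c).\end{aligned}$$

Substituting both into Eq. (12) proves Eq. (11).

After the last token, $z\in\{0,1\}$. If $z=1$, then $U(1,1)=W(1)=0$. If $z=0$, then $x_m(0)/x(m)=e^{am}$ and $W_m(0)=\varphi(e^{am})$, so again $U=0$. Summing Eq. (11) over the tokens gives

$$R(Q)\le U(p,p)=W(p)=\Psi(p,q).$$

**Step 𝔇 (Sharpness).** Take $P=P^{p,H}$ and $E=\{1^H\}$, and let $Q$ attain $V_{P,E}(q)$. Put $\beta=1-e^{-\varepsilon}$ and $b_k=Q(0\mid1^k)$ for $0\le k<H$.

The token KL after $1^k$ is at least $b_k\log(1/\beta)-\log2$. Its weight in $R(Q)$ is at least $p$, and $R(Q)\le\Psi(p,q)$ by Step ℭ. Hence $\max_kb_k=O(1/\log H)$. Since $\prod_k(1-b_k)\le q$,

$$\sum_kb_k\ge(1-o(1))\log(1/q).$$

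The same token KL is also at least $\beta\varphi(b_k/\beta)$. Apply Eq. (7) with $\theta=au_k$, multiply by $p/u_k$, and sum:

$$R(Q)\ge ap\sum_kb_k-p\sum_k\beta\,\frac{e^{au_k}-1}{u_k}.$$

Since $\beta/\varepsilon\to1$, Eq. (2) now gives

$$\liminf_{H\to\infty}R(Q)\ge p\int_p^1\Big(\frac{ae^{au}}u-\frac{e^{au}-1}{u^2}\Big)du=p\Big[\frac{e^{au}-1}u\Big]_p^1=\Psi(p,q).\qquad\square$$

### A.3 Proof of Corollary 1

*Proof.* As $s$ runs over $(0,\infty)$ in Eq. (2), $q$ increases from $p$ to $1$. Meanwhile $\Psi$ increases from $0$ to $1-p$, with derivative $p(e^{-ps}-e^{-s})>0$. Lemma 1 excludes every $q>p$ with $\Psi(p,q)>\delta$. Lemma 2 achieves every $q>p$ with $\Psi(p,q)<\delta$. This determines $G$.

Now put $s=\alpha/p$ with $\alpha>0$ fixed. As $p\to0$,

$$\Psi\to1-e^{-\alpha},\qquad\log q\to-\int_\alpha^\infty\frac{e^{-u}}u\,du=\mathrm{li}(e^{-\alpha}).$$

Taking $\alpha$ on either side of $-\log(1-\delta)$ and using monotonicity proves Eq. (5). The last claim follows from the classical expansion $\int_\alpha^\infty e^{-u}\,du/u=-\gamma-\log\alpha+o(1)$ as $\alpha\to0$. □

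### A.4 Proof of Theorem 2

*Proof.* **Step 𝔄 (Lower bound).** If $Q(E)=0$, every response in $E$ has some $r_t=0$. Since $\varphi(0)=1$, we get $R(Q)\ge p$.

For sharpness, take $P=P^{1-p,H}$ and let $E$ be the complement of $\{1^H\}$. Let $Q$ emit $1$ after each prefix $1^k$ and follow $P$ elsewhere. With $\varepsilon=-\log(1-p)/H$, its cost is $\sum_{k<H}\varepsilon e^{-k\varepsilon}$, which tends to $p$.

**Step 𝔅 (Upper bound).** For $0<v<\infty$ and $n\ge0$, define

$$\pi_n(v)=\frac v{T^n(v)}=\prod_{j=0}^{n-1}\big(1-e^{-T^j(v)}\big),$$

and set $\pi_n(0)=0$ and $\pi_n(\infty)=1$. Since $T$ is increasing, $\pi_n$ is nondecreasing and $\pi_n(v)/v$ is nonincreasing. Therefore

$$\pi_n(w)\ge\min\{w,\tau\}\,\frac{\pi_n(\tau)}\tau\qquad(0\le w\le\infty,\ 0<\tau<\infty).\tag{13}$$

For $n\ge1$, $\pi_n$ increases continuously and strictly from $0$ to $1$. Thus $v_H(p)=\pi_H^{-1}(p)$ is well defined.

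Write $V=V_{P,E}(0)$, with $V=\infty$ when $P(E)=1$. We prove $P(E)\ge\pi_H(V)$ by induction on $H$. The cases $V\in\{0,\infty\}$ are immediate, and they include $H=0$.

Otherwise, put $\kappa=1-e^{-V}$ and $\tau=T(V)=V/\kappa$. For a first token $i$, let $V_i$ be the erasure cost of the conditional instance after $i$. We claim that

$$V\le\sum_iP(i)\min\{V_i,\tau\}.\tag{14}$$

Let $k$ be the base probability of the tokens with $V_i\ge\tau$. If $k\ge\kappa$, the right side is at least $\kappa\tau=V$.

If $k<\kappa$, remove these first tokens and renormalize. Keep the base distributions after a removed token, and erase optimally after each remaining token. This gives

$$V\le-\log(1-k)+\sum_{i:V_i<\tau}P(i)V_i.$$

Convexity on $[0,\kappa]$ gives $-\log(1-k)\le kV/\kappa=k\tau$, which proves Eq. (14).

The induction hypothesis and Eqs. (13) and (14) yield

$$P(E)\ge\sum_iP(i)\,\pi_{H-1}(V_i)\ge V\,\frac{\pi_{H-1}(\tau)}\tau=\pi_H(V).$$

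**Step ℭ (Attainment).** Put $v=v_H(p)$ and $\tau_j=T^j(v)$. Let the binary tokens be independent, with $P(y_{j+1}=0)=e^{-\tau_j}$. The prefix $1^j$ has probability $v/\tau_j$, so $E=\{1^H\}$ has probability $p$. Erasing $E$ requires $Q(0\mid1^j)=1$ for some $j<H$. That prefix alone costs $(v/\tau_j)\tau_j=v$.

**Step 𝔇 (Asymptotics).** Let $J(\tau)=e^\tau/\tau$. Since $T(\tau)-\tau=\tau/(e^\tau-1)$, the mean value theorem shows that $J(T(\tau))-J(\tau)\to1$ as $\tau\to\infty$. This difference is continuous, hence bounded on $[1,\infty)$.

We have $\tau_j\ge T^j(0)\to\infty$, because $T$ is continuous and $T(\tau)>\tau$ everywhere. Also $\tau_j\ge1$ for $j\ge1$. Consequently, uniformly in $v$,

$$J(\tau_H)=J(\tau_1)+H(1+o(1)).$$

If $p\le p_0<1$, then $1\le\tau_1\le1+v\le1+p_0\tau_H$, so $J(\tau_1)=o(J(\tau_H))$. Thus $e^{\tau_H}/\tau_H\sim H$, which gives $\tau_H=\log H+\log\log H+o(1)$. Finally, $v=p\tau_H$. □

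### A.5 Proof of Theorem 3

*Proof.* In part (a), the hypothesis implies $N_H\to\infty$. Fix $\eta\in(0,1)$.

**Step 𝔄 (Upper bound in (a)).** Take thresholds $K_0=1$ and $K_t>eK_{t-1}$. Since $\varphi(r)\ge r(\log r-1)$,

$$Q(L_{t-1}\le K_{t-1},\,L_t>K_t)\le K_{t-1}\,\mathbb E\big[r_t\mathbf 1_{\{r_t>K_t/K_{t-1}\}}\big]\le\frac{K_{t-1}\,\mathbb E\varphi(r_t)}{\log(K_t/K_{t-1})-1}.$$

If $L_H>K_H$, one of these events occurs. Also $Q(E\cap\{L_H\le K_H\})\le pK_H$. Hence

$$Q(E)\le pK_H+\delta\max_{1\le t\le H}\frac{K_{t-1}}{\log(K_t/K_{t-1})-1}.$$

Choose $K_t=N_{H-t}^{1-\eta}$ for $t\ge1$. These thresholds are admissible once $N_H$ is large. The term $t=1$ equals $1/((1-\eta)N_H-1)$.

For $t\ge2$, put $j=H-t+1$, so that $N_j\ge e^{N_H}$. The corresponding term is

$$\frac{N_j^{1-\eta}}{(1-\eta)(N_j-\log N_j)-1}=O(e^{-\eta N_H}),$$

uniformly in $t$. Likewise $pK_H=N_0^{-\eta}\le e^{-\eta N_H}$. Thus $\limsup N_HG_H(p,\delta)\le\delta/(1-\eta)$.

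**Step 𝔅 (Lower bound in (a)).** Take binary tokens, $E=\{1^H\}$, and prefix probabilities $P(1^t)=N_{H-t}^{-1-\eta}$ for $1\le t\le H$. Then $P(E)\le p$.

Let $Q$ start with $1$ with probability $q=(1-\eta)\delta/N_H$, and then emit only ones. After any zero, both models are uniform. Eventually $P(1)\le q<1$, so the first token costs at most

$$q\log(1/P(1))=(1-\eta^2)\delta.$$

Token $t\ge2$ costs at most $P(1^{t-1})\log(1/P(1^t))=(1+\eta)N_j^{-\eta}$, with $j=H-t+1$. Because $N_{j-1}=e^{N_j}$, these costs sum to $O(e^{-\eta N_H})$. Hence $R(Q)\le\delta$ eventually, and $G_H(p,\delta)\ge q$. Letting $\eta\to0$ in both steps proves (a).

**Step ℭ (Part (b)).** The upper bound is Eq. (5). For the lower bound, fix $\delta'\in(0,\delta)$ and $0<q<\exp(\mathrm{li}(1-\delta'))$. Choose $p_1<\min\{q,e^{-8}\}$ with $2\sqrt{p_1}\le\delta-\delta'$.

Since $G$ is nondecreasing in its first argument, Corollary 1 gives $\Psi(p_1,q)<\delta'$. Lemma 2 then provides a fixed length $n$ and models with $P(1^n)=p_1$, $Q(1^n)=q$, and cost at most $\delta'$.

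Extend the string of ones, letting $Q$ continue it with certainty and follow $P$ elsewhere. Give its successive extensions the base probabilities $p_{j+1}=\exp(-p_j^{-1/2})$. The $j$-th added token costs $p_j\log(p_j/p_{j+1})\le\sqrt{p_j}$.

Put $w_j=\frac14\log(1/p_j)$. Then $w_1\ge2$ and $w_{j+1}=e^{2w_j}/4\ge e^{w_j}\ge w_j+1$. So the added costs sum to at most $2\sqrt{p_1}$. After $k=\log^*(1/p)$ added tokens, $1/p_{k+1}\ge w_{k+1}\ge1/p$.

Eventually $n+k\le H$. Pad with tokens on which the models agree, and let $E$ be the responses beginning with $1^{n+k}$. This shows $G_H(p,\delta)\ge q$. Let $q$ increase to its bound, and then let $\delta'\to\delta$. □

### A.6 Proof of Proposition 1

*Proof.* Call a prefix $h$ *bad* if $D(h)<P(h)/C$, and let $S$ be the set of responses with a bad prefix. Splitting $S$ by the first bad prefix gives $D(S)\le P(S)/C$. Hence $P(S)\le\frac C{C-1}\mathrm{TV}(D,P)$.

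Let $\widetilde Q$ use the next-token distributions of $Q$ before the first bad prefix, and those of $P$ from that prefix onward. Then $R(\widetilde Q)\le C\,R_D(Q)$. The two models give the same probability to each response outside $S$. Therefore

$$Q(E)\le Q(E\cup S)=\widetilde Q(E\cup S)\le G\big(P(E)+P(S),\,C\,R_D(Q)\big),$$

and the claim follows because $G$ is nondecreasing in its first argument. □
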